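\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Kb}{\bar K}
\newcommand{\err}{\mathrm{err}}
\newcommand{\spn}{\mathrm{span}}

\title{Tensor Decomposition with Boolean Factors\\ at a Dimension-Free Linear Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boolean factors make the components of a tensor decomposition easy to interpret, but they are hard to fit. With $K$ atoms, Boolean Matching Pursuit approaches the squared loss of a $\Kb$-atom model at the rate $O(\Kb/K)$, with a constant that depends on a condition number. We give a polynomial-time algorithm with the rate $O(\Kb^2)\,2^{-\Omega(K/\Kb)}$. The bound holds for every input and involves neither the dimensions nor a condition number. When the Boolean factors lie on one mode of size $d$, a second algorithm removes the excess loss entirely using $O(\Kb^2+\Kb\log d)$ atoms. Under Learning With Errors assumptions, the first algorithm uses the optimal number of atoms at high accuracy up to a factor $\log\Kb$, and the exponent $2$ of the second cannot be lowered.
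\end{abstract}

\section{Introduction}

Multi-way data are often explained by a few latent components, each of which is either on or off at a given location, time or trial. Chang, Zheng, Yen, Ravikumar and Yu \cite{chang} model such data as a sum of atoms, each with a Boolean factor on one mode. Their Boolean Matching Pursuit (\texttt{BMP}) greedily minimizes $F(\cW)=\frac12\|\cX-\cW\|_F^2$. Their main theorem and its consequence (Theorems 1 and 2 of \cite{chang}) bound the excess loss of $K$ atoms over a solution $\cW^*$ with $\Kb$ atoms by
\begin{equation}\label{eq:old}
\frac{2\beta\|\cW^*\|_{\mathbb A}^2}{\mu^2}\cdot\frac1K
\qquad\text{and}\qquad
\frac{2\beta\|\cX\|_F^2}{\gamma\mu^2}\cdot\frac{\Kb}{K}.
\end{equation}
Here $\|\cdot\|_{\mathbb A}$ is the atomic norm, $\beta$ is a smoothness constant, $\gamma$ is the strong convexity constant on the support of $\cW^*$, and $\mu=3/5$.

These bounds call for about $\Kb/(\gamma\epsilon)$ atoms at accuracy $\epsilon$, and $\gamma$ is small when the true atoms are nearly dependent. General linear rates for greedy methods do not help here, because the Boolean dictionary is highly redundant. Rounding a real-valued decomposition does better, but the number of bits it needs grows with the dimension.

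We show that the number of atoms can be logarithmic in $1/\epsilon$ and free of both dimension and conditioning. The reason is arithmetic: the subset sums of $\Kb$ vectors have only $O(\Kb)$ significant directions, counted over all well-separated scales together. Our algorithm, Banded Boolean Pursuit (\texttt{BBP}), groups the slices of the tensor by scale, finds a few real directions within the groups, and expands them in binary. Our contributions are the following.
\begin{itemize}
\item \texttt{BBP} reaches excess loss $\epsilon\|\cX\|_F^2$ with $O(\Kb\log(\Kb/\epsilon))$ atoms on every input (Theorem~\ref{thm:main}). A variant returns rank-one atoms (Theorem~\ref{thm:rankone}).
\item For one Boolean mode, $O(\Kb^2+\Kb\log d)$ atoms give no excess loss at all. A noiseless input is decomposed exactly into $O(\Kb^2)$ atoms, with no identifiability condition (Theorem~\ref{thm:finite}).
\item We prove nearly matching lower bounds for all polynomial-time algorithms, conditional on Learning With Errors (Theorem~\ref{thm:lower}).
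\end{itemize}

\section{Related Work}

\paragraph{Greedy sparse optimization.}
Locatello et al.\ \cite{locatello} prove a linear rate for matching pursuit over any dictionary. It is governed by the squared ratio of the minimal directional width of the dictionary to its radius. For $d\times d\times d$ tensors the diagonal tensor shows that this quantity is at most $1/d$. The resulting bound needs $\Omega(d\log(1/\epsilon))$ atoms, while $d$ atoms represent any such tensor exactly. The bounds of \cite{ssz,axiotis} are proportional to the restricted condition number of the dictionary, a dependence that is conditionally unavoidable in general \cite{lin}. That number is infinite here, since two disjointly supported Boolean vectors sum to a third.

\paragraph{Quantized low-rank approximation.}
Saha et al.\ \cite{saha} analyze rounded low-rank factors, with a number of bits per entry that is logarithmic in the dimensions. Reading each bit as a Boolean factor gives $O(\Kb\log(d/\epsilon))$ atoms for one mode. With several modes, rounding a real greedy pursuit costs a further factor $\log(1/\epsilon)$. These are the best bounds we can assemble from earlier work. Theorem~\ref{thm:main} removes both the dimension and the extra factor, and Theorem~\ref{thm:finite} removes $\epsilon$. Bicriteria tensor approximation with real factors is studied in \cite{swz}.

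\paragraph{Latent feature models and hidden lattices.}
The matrix version of \eqref{eq:old} is due to Yen et al.\ \cite{yen}. Exact Boolean factorization is possible under identifiability conditions, in time exponential in $\Kb$ \cite{slawski}, or in polynomial time for Schur independent factors \cite{kueng}. The orthogonal lattice method of Nguyen and Stern \cite{ns99}, developed further in \cite{coron,nw}, recovers hidden Boolean vectors or their lattice in random instances. Theorem~\ref{thm:finite} builds on that method. It allows worst-case factors and arbitrary noise, in exchange for more atoms.

\paragraph{Preliminary.}
Tensors lie in $\R^{d_1\times\dots\times d_N}$ with $N\ge2$, and $d=\max_n d_n$. Unmarked norms are Euclidean or Frobenius, and $\log$ has base $2$. The mode-$n$ unfolding of $\cT$ is $\cT_{(n)}$, and its $i$-th row is the \emph{slice} $(n,i)$. We write $a\otimes_n v$ for the tensor with mode-$n$ unfolding $av^\top$. A matrix $A_n\in\R^{d_n\times d_n}$ acts on $\cT$ by multiplying $\cT_{(n)}$ on the left. Actions on different modes commute.

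\textit{Frames}: A frame $S=(S_1,\dots,S_N)$ consists of subspaces $S_n\subseteq\R^{d_n}$, with orthogonal projectors $P_n$. Put
\[
|S|=\sum_n\dim S_n,\qquad Q_S=\prod_n(I-P_n),\qquad \err(S)=\|Q_S\cX\|^2 .
\]
The kernel of $Q_S$, denoted $\spn(S)$, consists of the sums of tensors $a\otimes_n v$ with $a\in S_n$. Since the projectors commute,
\begin{equation}\label{eq:union}
\tfrac1N\textstyle\sum_nP_n\preceq I-Q_S\preceq\sum_nP_n .
\end{equation}
Letting $a$ run over orthonormal bases of the $S_n$, we have the orthogonal decompositions
\begin{equation}\label{eq:split}
(I-Q_S)\cT=\sum_nP_n\prod_{l<n}(I-P_l)\,\cT=\sum_{n,a}a\otimes_nv_a(\cT),
\end{equation}
where each $v_a$ is linear in $\cT$.

\textit{Binary Expansion}: An integer vector $y$ with entries in $\{-h,\dots,h\}$ lies in the span of $\lceil\log(2h+1)\rceil+1$ Boolean vectors. These are $\mathbf 1$ and the vectors of binary digits of $y+h\mathbf 1$.

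\section{Approximation by Boolean Atoms}

A \emph{mode-$n$ atom} is a tensor $z\otimes_nv$ with $z\in\{0,1\}^{d_n}$ and $v$ real. Let $\Sigma_k$ be the set of sums of at most $k$ atoms, on any modes. Given $\cX$ and $\Kb$, we seek $\hat\cW\in\Sigma_K$ whose loss
\[
F(\hat\cW)=\tfrac12\|\cX-\hat\cW\|^2
\]
is close to that of every $\cW^*\in\Sigma_{\Kb}$. We assume nothing about the noise $\cX-\cW^*$.

For $N=3$, an atom is \emph{rank-one} if $v$, viewed as a matrix, has rank one. The model of \cite{chang} is written with rank-one atoms. Their search step, however, optimizes over an unrestricted $v$ and returns $z\otimes_nv$, and the ratio $\mu$ refers to that step. So $\Sigma_K$ is the class in which \texttt{BMP} produces its output, and $\Sigma_{\Kb}$ contains their model. We treat rank-one outputs separately in Theorem~\ref{thm:rankone}.

\section{Banded Boolean Pursuit (BBP)}\label{sec:alg}

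We scale so that $\|\cX\|=1$ and delete the zero slices of $\cX$. Restricting $\cW^*$ to the remaining entries cannot increase its loss, and the output is padded with zeros. Let $x_{n,i}>0$ be the norm of slice $(n,i)$ of $\cX$. Fix a base $M=2^b>4\Kb^2$, with $b$ an integer.

\emph{Band} $j\ge0$ of mode $n$ is the set of indices $i$ with $M^{-j-1}<x_{n,i}\le M^{-j}$. If $j(i)$ is the band of $i$, then in each mode
\begin{equation}\label{eq:bands}
\sum_i\big(M^{-j(i)-2}\big)^2\le M^{-2}\sum_ix_{n,i}^2=M^{-2}.
\end{equation}
A vector is \emph{banded} if it is supported on one band. A frame is banded if its subspaces are spanned by banded vectors; they then have orthonormal bases of banded vectors. A matrix is \emph{band-diagonal} if it is block diagonal with the bands as blocks.

\begin{algorithm}[h]
\caption{\texttt{BandedBooleanPursuit}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\cX$, $\Kb$, $M$. Set $\rho=16\Kb+1$ and let $S$ be the zero frame.
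\FOR{$\lambda=1,\frac12,\frac14,\dots,\frac1M$}
\STATE $B\gets\texttt{Shrink}(\lambda)$. If $|B|>4N\rho$, leave the loop. Otherwise set $S\gets B$.
\ENDFOR
\STATE Enlarge $S$ by $8N\rho$ greedy steps.
\STATE Round $S$ to Boolean vectors, and let $\hat S$ be the frame they span.
\STATE \textbf{Output:} the least-squares fit $\hat\cW=(I-Q_{\hat S})\cX$.
\end{algorithmic}
\end{algorithm}

\subsection{Greedy Banded Search}
Let $\kappa(\cT)$ be the maximum of $\|a^\top\cT_{(n)}\|^2$ over modes $n$ and banded unit vectors $a$. It is computed by one SVD per band. A \emph{greedy step} adds to $S$ a maximizer $a$ for the residual $Q_S\cX$, unless the residual is zero. Since $P_n$ is band-diagonal, $a$ is orthogonal to $S_n$. The step therefore lowers $\err(S)$ by exactly $\kappa(Q_S\cX)$.

\subsection{Alternating Shrinkage}
The routine $\texttt{Shrink}(\lambda)$ keeps the size of the frame independent of the accuracy. It decreases
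\[
\Phi(A)=\langle\cX,A_1\cdots A_N\cX\rangle-\lambda\sum_n\ln\det A_n
\]
over band-diagonal matrices $0\prec A_n\preceq I$. As a function of one $A_n$, this is $\mathrm{tr}(A_nH)-\lambda\ln\det A_n$ plus a constant, for a band-diagonal $H\succeq0$. By Hadamard's inequality, the minimizer is obtained from $H$ by replacing each eigenvalue $h$ with $\min(1,\lambda/h)$.

Put $\theta=1/(4Nd)$ and start from $A=(\lambda I,I,\dots,I)$. While minimizing over some $A_n$ lowers $\Phi$ by more than $\theta\lambda/4$, make that update. Then return the frame whose $n$-th subspace is spanned by the eigenvectors of $A_n$ with eigenvalue below $1-\theta$.

The updates are a capped form of tensor scaling \cite{scaling}. Their analysis adapts the primal-dual argument for partial vertex cover \cite{gks}; see \cite{derksen} for a related fractional relaxation of slice rank.

\subsection{Boolean Rounding}
Call the index $(n,i)$ \emph{spiky} if $(P_n)_{ii}>M^2x_{n,i}^2$. Take banded orthonormal bases of the $S_n$. For a basis vector $a$ in band $j$, set its spiky coordinates to zero and round the others to the nearest multiple of $M^{-j-2}$. Call the result $\hat a$.

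A coordinate that is not spiky has $|a_i|\le M^{1-j}$. So $M^{j+2}\hat a$ is an integer vector with entries of size at most $M^3$. We replace it by the $3b+3$ Boolean vectors of its binary expansion.

\section{Theoretical Analysis}

All proofs are in the Appendix. Symmetric eigendecompositions and SVDs are treated as exact polynomial-time primitives.

\subsection{Linear Convergence}

\begin{theorem}[Dimension-Free Linear Rate]\label{thm:main}
Given any tensor $\cX$ and integers $\Kb,K\ge1$, one can compute $\hat\cW\in\Sigma_K$ deterministically, in time polynomial in $N$, $K$ and the size of $\cX$, such that for every $\cW^*\in\Sigma_{\Kb}$,
\[
F(\hat\cW)-F(\cW^*)\le108\,N\Kb^2\;2^{-K/(612N\Kb)}\;\|\cX\|^2 .
\]
In particular, for $\epsilon\in(0,1]$, excess loss $\epsilon\|\cX\|^2$ is reached with $O(N\Kb\log(N\Kb/\epsilon))$ atoms.
\end{theorem}

\textbf{Remark}: The constants are not optimized, and the bound takes effect once $K$ exceeds a multiple of $N\Kb\log(N\Kb)$. Adding the Boolean vectors found by \texttt{BMP} to the final fit at most doubles the number of atoms and retains every guarantee on the loss of \texttt{BMP}. The first bound in \eqref{eq:old} is phrased for smooth losses. Ours concerns the squared loss, which is the objective of \cite{chang}.

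The error can also be measured against $\cW^*$, as in the first bound of \eqref{eq:old}.

\begin{corollary}\label{cor}
For $\epsilon\in(0,1]$, $O(N\Kb\log(N\Kb d/\epsilon))$ atoms suffice to obtain $F(\hat\cW)-F(\cW^*)\le\epsilon\|\cW^*\|^2$ for all $\cW^*\in\Sigma_{\Kb}$.
\end{corollary}

\begin{theorem}[Rank-One Atoms]\label{thm:rankone}
Let $N=3$ and $\delta,\epsilon\in(0,1/2]$. One can compute a sum $\hat\cW$ of $O(\delta^{-1}\Kb^2\log(\Kb/(\delta\epsilon)))$ rank-one atoms, in time polynomial in this number and the size of $\cX$, such that
\[
F(\hat\cW)\le(1+\delta)F(\cW^*)+\epsilon\|\cX\|^2
\]
for every sum $\cW^*$ of $\Kb$ rank-one atoms.
\end{theorem}

\subsection{Finite Convergence and Exact Decomposition}

Suppose now that all Boolean factors lie on one mode, as in the latent feature model and in the recovery theorem of \cite{chang}. Then the dependence on the accuracy disappears.

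\begin{theorem}[Finite Convergence]\label{thm:finite}
Given a rational tensor $\cX$ and $\Kb\ge1$, one can compute in polynomial time a sum $\hat\cW$ of $O(\Kb^2+\Kb\log d_1)$ mode-$1$ atoms such that
\[
F(\hat\cW)\le F(\cW^*)
\]
for every sum $\cW^*$ of $\Kb$ mode-$1$ atoms. If $\cX$ is itself such a sum, one obtains $\hat\cW=\cX$ with $O(\Kb^2)$ atoms.
\end{theorem}

The output need not contain the original factors, which may not be identifiable.

\subsection{Computational Lower Bound}

Exhaustive search reaches the optimum with $\Kb$ atoms, so a lower bound must be computational. We use Learning With Errors (LWE) \cite{regev} in its normal form \cite{acps}. Let $\chi$ be a discrete Gaussian on $\Z$ of width $\Theta(\sqrt m)$, truncated to $[-m,m]$.

\begin{condition}[LWE with modulus $q=q(m)$]\label{lwe}
For uniform $A\in\Z_q^{m\times m}$ and independent $s,e\sim\chi^m$, no polynomial-size circuit family distinguishes $(A,\,s^\top A+e^\top\bmod q)$ from uniform with non-negligible advantage.
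\end{condition}

\begin{theorem}[Near Optimality]\label{thm:lower}
Fix $N\ge2$ and assume Condition~\ref{lwe} for a modulus $m^2\le q\le2^m$. There are
\[
d=O(m^2),\qquad\Kb=\Theta(m\log m),\qquad\epsilon=q^{-\Theta(1)},\qquad K=\Theta(m\log q),
\]
with constants depending only on $N$, for which no randomized polynomial-time algorithm solves the following problem with probability $2/3$. Given an integer tensor $\cX$ of side $d$ that is a sum of $\Kb$ mode-$1$ atoms, output at most $K$ atoms, on any modes, whose sum has loss at most $\epsilon\|\cX\|^2$.
\end{theorem}

\textbf{Remark}: Here $K=\Theta(\Kb\log(1/\epsilon)/\log\Kb)$. For these parameters Theorem~\ref{thm:main} is therefore optimal up to a factor $O(\log\Kb)$. A stronger assumption is that Condition~\ref{lwe} holds with $\log q=\Theta(m^{1-\delta})$ for every fixed $\delta\in(0,1)$. It gives $K\ge\Kb^{2-2\delta}$ for large $m$, so the exponent $2$ in Theorem~\ref{thm:finite} is then optimal.

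\section{Conclusion}

We replaced the $O(\Kb/K)$ guarantee for tensor decomposition with Boolean factors by a linear rate that is free of dimensions and condition numbers. For one Boolean mode we obtained finite convergence. Both results are close to optimal under LWE. The results are theoretical, and we have not tested the algorithms on data. It remains open to close the gap of $\log\Kb$, and to decide whether finite convergence with few atoms is possible for several Boolean modes.

\begin{thebibliography}{99}\small
\bibitem{chang} S.-E. Chang, X. Zheng, I. E. H. Yen, P. Ravikumar, R. Yu. Efficient tensor decomposition with Boolean factors. arXiv:1810.04754.
\bibitem{locatello} F. Locatello, R. Khanna, M. Tschannen, M. Jaggi. A unified optimization view on generalized matching pursuit and Frank-Wolfe. AISTATS, 2017.
\bibitem{ssz} S. Shalev-Shwartz, N. Srebro, T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. SIAM J. Optim., 2010.
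\bibitem{axiotis} K. Axiotis, M. Sviridenko. Iterative hard thresholding with adaptive regularization: sparser solutions without sacrificing runtime. arXiv:2204.08274.
\bibitem{lin} H. Lin, V. Mirrokni, D. P. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588.
\bibitem{saha} R. Saha, V. Srivastava, M. Pilanci. Matrix compression via randomized low rank and low precision factorization. NeurIPS, 2023.
\bibitem{swz} Z. Song, D. P. Woodruff, P. Zhong. Relative error tensor low rank approximation. arXiv:1704.08246.
\bibitem{yen} I. E. H. Yen, W.-C. Lee, S.-E. Chang, A. S. Suggala, S.-D. Lin, P. Ravikumar. Latent feature Lasso. ICML, 2017.
\bibitem{slawski} M. Slawski, M. Hein, P. Lutsik. Matrix factorization with binary components. NIPS, 2013.
\bibitem{kueng} R. Kueng, J. A. Tropp. Binary component decomposition Part II: the asymmetric case. arXiv:1907.13602.
\bibitem{ns99} P. Nguyen, J. Stern. The hardness of the hidden subset sum problem and its cryptographic implications. CRYPTO, 1999.
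\bibitem{coron} J.-S. Coron, A. Gini. A polynomial-time algorithm for solving the hidden subset sum problem. CRYPTO, 2020.
\bibitem{nw} L. Notarnicola, G. Wiese. The hidden lattice problem. arXiv:2111.05436.
\bibitem{scaling} P. B\"urgisser, A. Garg, R. Oliveira, M. Walter, A. Wigderson. Alternating minimization, scaling algorithms, and the null-cone problem from invariant theory. arXiv:1711.08039.
\bibitem{gks} R. Gandhi, S. Khuller, A. Srinivasan. Approximation algorithms for partial covering problems. J. Algorithms, 2004.
\bibitem{derksen} H. Derksen. The G-stable rank for tensors. arXiv:2002.08435.
\bibitem{regev} O. Regev. On lattices, learning with errors, random linear codes, and cryptography. J. ACM, 2009.
\bibitem{acps} B. Applebaum, D. Cash, C. Peikert, A. Sahai. Fast cryptographic primitives and circular-secure encryption based on hard learning problems. CRYPTO, 2009.
\bibitem{radzik} T. Radzik. Fractional combinatorial optimization. In Handbook of Combinatorial Optimization, 1998.
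\bibitem{lll} A. K. Lenstra, H. W. Lenstra, L. Lov\'asz. Factoring polynomials with rational coefficients. Math. Ann., 1982.
\bibitem{pt} G. Pataki, M. Tural. On sublattice determinants in reduced bases. arXiv:0804.4014.
\bibitem{ns97} P. Nguyen, J. Stern. Merkle-Hellman revisited: a cryptanalysis of the Qu-Vanstone cryptosystem based on group factorizations. CRYPTO, 1997.
\end{thebibliography}

\section{Appendix}
\renewcommand{\thesubsection}{\Alph{subsection}.}

\subsection{Proof of Theorem 1}

We keep the normalization of Section~\ref{sec:alg}. We may assume $\|\cX-\cW^*\|\le1$, since otherwise $0$ is a better competitor. The first lemma is the source of the dimension-free bound. It is a vector-valued relative of Goemans' lemma on geometrically decreasing subset sums (see \cite{radzik}), and uses the pigeonhole argument of Siegel's lemma.

\begin{lemma}[Few directions across scales]\label{lem:scale}
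Let $R\ge1$ and $M>4R^2$. Let $y_i=V^\top z_i$ be finitely many vectors, where $V$ is a real matrix and $z_i\in\{0,1\}^R$. Suppose the indices are partitioned into sets $I_0,I_1,\dots$ with $\|y_i\|\le M^{1-j}$ for $i\in I_j$. Then there are subspaces $U_j$ such that
\[
\sum_j\dim U_j\le8R,\qquad\mathrm{dist}(y_i,U_j)\le M^{-j-2}\quad(i\in I_j).
\]
\end{lemma}

\begin{proof}
Put $\tau_j=M^{-j-2}$. Let $\mathrm{vol}(B)$ be the $|B|$-dimensional volume of the parallelepiped spanned by $(y_i)_{i\in B}$, with $\mathrm{vol}(\emptyset)=1$. Choose $B_j\subseteq I_j$ maximizing $\mathrm{vol}(B)/\tau_j^{|B|}$, and let $U_j$ be the span of its vectors. Adding an index does not increase the ratio, so every $y_i$ with $i\in I_j$ is within $\tau_j$ of $U_j$. Removing an index does not increase it either, so each vector of $B_j$ is at distance at least $\tau_j$ from the span of the other vectors of $B_j$.

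Suppose $\sum_j|B_j|>8R$. Then we can select $2R$ indices from sets $B_j$ whose levels $j$ are all congruent modulo $4$. There are $(2R+1)^{2R}$ ways to combine their vectors $z_i$ with coefficients in $\{0,\dots,2R\}$. The results lie in $\{0,\dots,4R^2\}^R$, which is a smaller set. Hence $\sum_ic_iz_i=0$ for integers $|c_i|\le2R$, not all zero, and so $\sum_ic_iy_i=0$.

Let $j$ be the smallest level with a nonzero coefficient. The terms of level $j$ sum to a vector of norm at least $\tau_j$. The other nonzero terms have level at least $j+4$, so their sum has norm at most $4R^2M^{-j-3}<\tau_j$. This is a contradiction.
\end{proof}

If $D$ is the operator that sets a collection $\mathcal B$ of slices to zero, then for every $\cW$,
\begin{equation}\label{eq:mask}
\|\cX-D\cW\|\le\|D(\cX-\cW)\|+\|\cX-D\cX\|\le\|\cX-\cW\|+\Big(\sum_{(n,i)\in\mathcal B}x_{n,i}^2\Big)^{1/2}.
\end{equation}

\begin{lemma}[Banded competitor]\label{lem:comp}
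There are a tensor $\cW^\circ$, obtained from $\cW^*$ by zeroing slices, a banded frame $S^*$ with $|S^*|\le8\Kb$, and $\cW'\in\spn(S^*)$ such that
\[
\|\cX-\cW^\circ\|\le\|\cX-\cW^*\|+2/M,\qquad\|\cW^\circ-\cW'\|\le N/M .
\]
\end{lemma}

\begin{proof}
Let $Z_n$ have as columns the $R_n$ Boolean factors of $\cW^*$ on mode $n$, so $\sum_nR_n\le\Kb$. Apply \eqref{eq:split} to the frame they span. This gives $\cW^*=\sum_n\cW_n$ with $(\cW_n)_{(n)}=Z_nV_n$ and $\sum_n\|\cW_n\|^2=\|\cW^*\|^2\le4$.

Let $\mathcal B$ consist of those $(n,i)$ for which slice $(n,i)$ of $\cW_n$ has norm greater than $Mx_{n,i}$. Then $\sum_{\mathcal B}x_{n,i}^2\le4/M^2$. By \eqref{eq:mask}, $\cW^\circ=D\cW^*$ satisfies the first inequality.

The mode-$n$ unfolding of $D\cW_n$ arises from $Z_nV_n$ by zeroing rows of $Z_n$ and columns of $V_n$. Its rows in band $j$ have norm at most $M^{1-j}$. If $R_n\ge1$, apply Lemma~\ref{lem:scale} to these rows and project the rows of band $j$ onto $U_j$. Call the result $\cW_n'$, and put $\cW_n'=0$ if $R_n=0$. By \eqref{eq:bands}, $\|D\cW_n-\cW'_n\|\le1/M$.

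The rows of $(\cW_n')_{(n)}$ in band $j$ form a matrix of rank at most $\dim U_j$. Let $S_n^*$ be the direct sum of the column spaces of these matrices. It is spanned by banded vectors and has dimension at most $8R_n$. Take $\cW'=\sum_n\cW'_n$.
\end{proof}

The next three lemmas show that Algorithm~\ref{alg} finds a frame almost as good as $S^*$.

\begin{lemma}\label{lem:cert}
Let $C=C_1\cdots C_N$, where each $C_n$ is band-diagonal with operator norm at most $1$. For every banded frame $T$ and every $\cW\in\spn(T)$,
\[
\|C\cX\|^2\le\|C(\cX-\cW)\|^2+\kappa(C\cX)\,|T| .
\]
In particular, $\|C\cX\|^2\le\err(T)+\kappa(C\cX)\,|T|$.
\end{lemma}

\begin{proof}
The frame $T'=(C_nT_n)_n$ is banded, $|T'|\le|T|$, and $C\cW\in\spn(T')$. Hence $\|Q_{T'}C\cX\|\le\|C(\cX-\cW)\|$. The upper bound in \eqref{eq:union}, with banded orthonormal bases of $T'$, gives $\|(I-Q_{T'})C\cX\|^2\le\kappa(C\cX)|T|$. Add the two squared norms. For the last claim take $\cW=(I-Q_T)\cX$.
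\end{proof}

\begin{lemma}\label{lem:shrink}
For $0<\lambda\le1$, $\texttt{Shrink}(\lambda)$ stops after at most $16Nd(1+d\ln(1/\lambda))$ updates. Its output $B$ is banded, and for every banded frame $T$,
\[
\err(B)+\frac{\lambda|B|}{2N}\le\err(T)+\lambda(2|T|+1).
\]
\end{lemma}

\begin{proof}
The potential $\Phi$ is nonnegative and starts at no more than $\lambda(1+d\ln(1/\lambda))$, which bounds the number of updates. Eigenspaces of band-diagonal matrices are spanned by banded vectors, so $B$ is banded. At termination, no feasible change of a single $A_n$ lowers $\Phi$ by more than $\theta\lambda/4$. Put $\cY=A_1^{1/2}\cdots A_N^{1/2}\cX$, and let $P_n$ be the projectors of $B$. We test two changes.

First, for a banded unit vector $a$, replace $A_n$ by $A_n^{1/2}(I-\frac12aa^\top)A_n^{1/2}$. This changes $\Phi$ by $-\frac12\|a^\top\cY_{(n)}\|^2+\lambda\ln2$. Therefore
\[
\kappa(\cY)\le2\lambda\ln2+\theta\lambda/2\le2\lambda .
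\]
Coordinate vectors are banded, so also $\|\cY\|^2\le2\lambda d$.

Second, replace $A_n$ by $A_n(I+\theta P_n)$, which is feasible since $(1-\theta)(1+\theta)<1$. This changes $\Phi$ by $\theta\|P_n\cY\|^2-\lambda\ln(1+\theta)\dim B_n$. As $\ln(1+\theta)\ge3\theta/4$, we get $\|P_n\cY\|^2\ge\frac\lambda2\dim B_n$, a bound that is trivial when $\dim B_n=0$. By \eqref{eq:union},
\[
\|(I-Q_B)\cY\|^2\ge\frac{\lambda|B|}{2N}.
\]

The operator $A_1\cdots A_N$ commutes with $Q_B$, and its eigenvalues on the range of $Q_B$ are at least $(1-\theta)^N$. Thus
\[
\err(B)\le(1+2N\theta)\|Q_B\cY\|^2\le\|Q_B\cY\|^2+\lambda .
\]
Combining the last two displays with Lemma~\ref{lem:cert} gives
\[
\err(B)-\lambda+\frac{\lambda|B|}{2N}\le\|\cY\|^2\le\err(T)+2\lambda|T| .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:frame}
After the greedy steps of Algorithm~\ref{alg}, $|S|\le12N\rho$ and $\err(S)\le\err(S^*)+\rho/M$.
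\end{lemma}

\begin{proof}
The size bound is immediate. Note that $2|S^*|+1\le\rho$ and that greedy steps never increase $\err(S)$. If the loop is not left early, the claim is Lemma~\ref{lem:shrink} with $\lambda=1/M$.

Otherwise the loop is left at some $\lambda$, with a frame $B$ of size $|B|>4N\rho$. Before the greedy steps we have $\err(S)\le\err(S^*)+2\lambda\rho$. For $\lambda<1$ this is Lemma~\ref{lem:shrink} at $2\lambda$, and for $\lambda=1$ it holds because $\err(S)=1$. If every greedy step gains at least $\lambda/(4N)$, the total gain is at least $2\lambda\rho$ and we are done. If not, then at some step $\kappa(Q_S\cX)<\lambda/(4N)$. Apply Lemma~\ref{lem:cert} with $C=Q_S$ and $T=B$, and then Lemma~\ref{lem:shrink}:
\[
\err(S)\le\err(B)+\frac{\lambda|B|}{4N}\le\err(S^*)+\lambda\rho-\frac{\lambda|B|}{4N}\le\err(S^*).\qedhere
\]
\end{proof}

\begin{lemma}[Rounding]\label{lem:round}
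Let $a$ run over banded orthonormal bases of a frame $S$, and let $\cW=\sum_{n,a}a\otimes_nv_a$ with $\sum\|v_a\|^2\le1$. There are $v_a'$, obtained from $v_a$ by zeroing slices, such that
\[
\Big\|\cX-\sum_{n,a}\hat a\otimes_nv'_a\Big\|\le\|\cX-\cW\|+2\sqrt{|S|}/M .
\]
\end{lemma}

\begin{proof}
Let $D$ zero the spiky slices. Their squared norms in $\cX$ sum to at most $\sum_n\mathrm{tr}(P_n)/M^2=|S|/M^2$. By \eqref{eq:mask}, passing to $D\cW$ costs at most $\sqrt{|S|}/M$. Write $D\cW=\sum a'\otimes_nv_a'$, where $a'$ is $a$ with its spiky coordinates zeroed. By \eqref{eq:bands}, $\|a'-\hat a\|\le1/M$. Rounding thus costs at most $\sum\|v_a\|/M\le\sqrt{|S|}/M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $b=\lfloor K/(612N\Kb)\rfloor-1$ and $M=2^b$. Then $1/M\le4\cdot2^{-K/(612N\Kb)}$, so it suffices to obtain excess loss $27N\Kb^2/M$. If $M\le4\Kb^2$, output $0$, whose excess loss is at most $1/2$.

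Otherwise run Algorithm~\ref{alg}. It takes polynomial time by Lemma~\ref{lem:shrink}. Since $\rho\le17\Kb$, it uses at most $12N\rho(3b+3)\le612N\Kb(b+1)\le K$ Boolean vectors, so $\hat\cW\in\Sigma_K$.

For $u,w\in[0,1]$ and $c\ge0$, the inequality $u\le w+c$ implies $u^2\le w^2+2c$. Hence Lemma~\ref{lem:comp} gives
\[
\err(S^*)\le\|\cX-\cW^*\|^2+2(N+2)/M .
\]
Apply Lemma~\ref{lem:round} with $v_a=v_a(\cX)$. The rounded tensor lies in $\spn(\hat S)$, so
\[
\|\cX-\hat\cW\|^2\le\err(S)+4\sqrt{|S|}/M .
\]
Together with Lemma~\ref{lem:frame} and $N\ge2$, these give
\[
2\big(F(\hat\cW)-F(\cW^*)\big)\le\frac{2(N+2)+17\Kb+4\sqrt{204N\Kb}}{M}\le\frac{53N\Kb}{M}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Let $g=\max_{\cW\in\Sigma_{\Kb}}(F(0)-F(\cW))$. A single slice of $\cX$ is an atom, so $g\ge\|\cX\|^2/(2d)$. Theorem~\ref{thm:main} at accuracy $\epsilon/(16d)$ then gives $F(0)-F(\hat\cW)\ge(1-\epsilon/8)g$. If $\|\cW^*\|^2\ge g/8$, the claim follows. Otherwise, optimizing over multiples of $\cW^*$ shows that
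\[
F(0)-F(\cW^*)\le\langle\cX,\cW^*\rangle\le\sqrt{2g}\,\|\cW^*\|\le g/2,
\]
and so $F(\hat\cW)\le F(\cW^*)$.
\end{proof}

\subsection{Proof of Theorem 2}

\begin{proof}
Again assume $\|\cX\|=1$ and $\|\cX-\cW^*\|\le1$. Let $M$ be the least power of two above $c\Kb^2/(\delta\epsilon)$, for a large absolute constant $c$. Compute the frame $S$ of Lemma~\ref{lem:frame}. As above, $\err(S)\le\|\cX-\cW^*\|^2+O(\Kb/M)$.

Continue the greedy steps until the current frame $T$ satisfies $\kappa(Q_T\cX)\le\delta\,\err(S)/(8\Kb)$. The gains sum to at most $\err(S)$, so this takes at most $8\Kb/\delta$ steps, and $|T|=O(\Kb/\delta)$. Take $\cW^\circ$, $\cW'$ and $S^*$ from Lemma~\ref{lem:comp}. Lemma~\ref{lem:cert}, with $C=Q_T$ and the frame $S^*$, gives
\[
\err(T)\le\|Q_T(\cX-\cW')\|^2+\delta\,\err(S)\le\big(\|Q_T(\cX-\cW^\circ)\|+3/M\big)^2+\delta\,\err(S).
\]

Use \eqref{eq:split} for $T$, and view each $v_a(\cdot)$ as a matrix. Let $\tilde v_a$ be the rank-$\Kb$ truncated SVD of $v_a(\cX)$. The tensor $\cW^\circ$ is a sum of $\Kb$ rank-one tensors, so $v_a(\cW^\circ)$ has rank at most $\Kb$. Hence
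\[
\sum_{n,a}\|v_a(\cX)-\tilde v_a\|^2\le\sum_{n,a}\|v_a(\cX-\cW^\circ)\|^2=\|(I-Q_T)(\cX-\cW^\circ)\|^2 .
\]
The row and column spaces of $\tilde v_a$ lie in those of $v_a(\cX)$. So the tensors $a\otimes_n(v_a(\cX)-\tilde v_a)$ remain orthogonal to each other and to $Q_T\cX$. For $\tilde\cW=\sum a\otimes_n\tilde v_a$, adding the two displays gives
\[
\|\cX-\tilde\cW\|^2\le\big(\|\cX-\cW^\circ\|+3/M\big)^2+\delta\,\err(S)\le(1+\delta)\|\cX-\cW^*\|^2+O(\Kb/M).
\]

Output the rounding of $\tilde\cW$ from Lemma~\ref{lem:round}. This adds $O(\sqrt{\Kb/\delta}/M)$ to the squared error, so the total additive term is at most $\epsilon$ when $c$ is large. Zeroing rows and columns does not raise the rank of $\tilde v_a$. Each of the $|T|$ terms is therefore a sum of at most $(3\log M+3)\Kb$ rank-one atoms.
\end{proof}

\subsection{Proof of Theorem 3}

In this part write $X=\cX_{(1)}$, $d=d_1$ and $R=\Kb$. Clear denominators so that $X$ is a nonzero integer matrix. Assume $d>2R$, since otherwise the coordinate vectors suffice. Let $ZV$ be an optimal competitor, where $Z$ has at most $R$ independent Boolean columns, and put $E=X-ZV$.

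We use three lattice facts. The Gram--Schmidt vectors of a basis $(b_i)$ are denoted $b_i^*$.
\begin{itemize}
\item[(L1)] For a rational lattice $\Lambda$ of rank $p$, the LLL algorithm \cite{lll} finds in polynomial time a basis with $\|b_{i+1}^*\|^2\ge\frac12\|b_i^*\|^2$ and $\prod_i\|b_i\|\le2^{p(p-1)/4}\det\Lambda$. It never decreases $\min_i\|b_i^*\|$. Indeed, a swap replaces two consecutive squared norms $(\alpha,\beta)$ by $(\alpha',\alpha\beta/\alpha')$ with $\beta\le\alpha'<\alpha$.
\item[(L2)] A sublattice of rank $k$ has determinant at least $\prod_{i\in J}\|b_i^*\|$ for some set $J$ of $k$ indices; compare \cite{pt}. To see this, put a basis of the sublattice in echelon form with respect to $(b_i)$, and let $J$ be the positions of the last nonzero coefficients.
\item[(L3)] For $\Lambda\subseteq\Z^d$, the lattice $\Lambda^\perp$ of integer vectors orthogonal to $\Lambda$ has rank $d-\mathrm{rank}\,\Lambda$. It satisfies $\det\Lambda^\perp\le\det\Lambda$ and is computable in polynomial time \cite{ns97}.
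\end{itemize}

\begin{lemma}\label{lem:lattice}
Given a positive rational $\nu\ge\|E\|$, one can compute in polynomial time $O(R^2+R\log d)$ Boolean vectors such that the least-squares residual of $X$ on them has norm at most $\|E\|+\nu/(4d)$.
\end{lemma}

\begin{proof}
Equip $\Z^d$ with the Gram matrix $\Gamma=I+\nu^{-2}XX^\top$. For a sublattice $\Lambda$, write $\det_\Gamma\Lambda$ for its determinant in this metric and $\det\Lambda$ for the Euclidean one. Let $P_\Lambda$ be the Euclidean projector onto its span. Sylvester's determinant identity gives
\begin{equation}\label{eq:det}
({\det}_\Gamma\Lambda)^2=(\det\Lambda)^2\,\det\big(I+\nu^{-2}X^\top P_\Lambda X\big).
\end{equation}
Let $\Lambda_0=\{y\in\Z^d:Z^\top y=0\}$, which has rank at least $d-R$. By (L3) and Hadamard's inequality, $(\det\Lambda_0)^2\le d^R$. Since $P_{\Lambda_0}X=P_{\Lambda_0}E$, the last factor in \eqref{eq:det} is at most $\exp(\|E\|^2/\nu^2)<4$. Thus
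\[
\log\big(({\det}_\Gamma\Lambda_0)^2\big)\le\Delta:=R\log d+2 .
\]

\emph{A sublattice of small determinant.} Run LLL on the standard basis in the metric $\Gamma$, and put $\ell_i=\log\|b_i^*\|_\Gamma^2$. As $\Gamma\succeq I$, all $\ell_i$ are nonnegative at the start. By (L1), the output satisfies $\ell_i\ge0$ and $\ell_i\le\ell_{i+1}+1$. By (L2), there is a set $J$ of at least $d-R$ indices with $\sum_{i\in J}\ell_i\le\Delta$.

Call $i$ \emph{low} if $\ell_i\le\Delta/R$. At most $R$ indices of $J$ are not low, so at most $2R$ indices in all are not low. Let $t$ be the last low index. Then $d-t\le2R$. Every $i\le t$ has a low index in $[i,i+2R]$, so $\ell_i\le\Delta/R+2R$. Using this for the at most $R$ indices outside $J$, we get
\[
\sum_{i\le t}\ell_i\le H:=2\Delta+2R^2 .
\]
Let $\Lambda$ be generated by $b_1,\dots,b_t$, and let $G=P_\Lambda X=\sum_l\sigma_lu_lv_l^\top$ be an SVD. Both factors on the right of \eqref{eq:det} are at least $1$. Therefore
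\begin{equation}\label{eq:two}
2\log\det\Lambda\le H,\qquad\sum_l\log(1+\sigma_l^2/\nu^2)\le H .
\end{equation}

\emph{The part $X-G$.} Its columns lie in the span of $\Lambda^\perp$, which has rank at most $2R$. By (L1), (L3) and \eqref{eq:two}, a Euclidean LLL basis $(y_l)$ of $\Lambda^\perp$ has $\sum_l\log\|y_l\|\le R^2+H/2$. Its binary expansions represent $X-G$ exactly with $O(H)$ Boolean vectors.

\emph{The part $G$.} We have $G=P_\Lambda ZV+P_\Lambda E$, so the top $R$ terms of its SVD leave an error of at most $\|E\|$. Put $\eta=\nu/(2d^2)$. For each of these terms, let $g_l$ be an integer vector nearest to $\sigma_lu_l/\eta$. Then
\[
\Big\|G-\eta\sum_{l\le R}g_lv_l^\top\Big\|\le\|E\|+\frac{\eta\sqrt{Rd}}2\le\|E\|+\frac{\nu}{4d}.
\]
Also $\|g_l\|_\infty\le2d^2\sigma_l/\nu+1$. By \eqref{eq:two}, the binary expansions of the $g_l$ use $O(H+R\log d)$ Boolean vectors in total.
\end{proof}

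\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Let $Z'$ be any Boolean matrix with independent columns. The squared least-squares residual of $X$ on $Z'$ is an integer divided by $\det(Z'^\top Z')\le d^d$. It is therefore either $0$ or at least $d^{-d}$.

Run the procedure of Lemma~\ref{lem:lattice} for every power of two $\nu\in[d^{-d}/2,\,2\|X\|]$. There are polynomially many. Discard a run if it has no low index or exceeds the lemma's bound on the number of vectors. In each remaining run, add the coordinate vector of the largest row of the residual and refit. This multiplies the squared residual by at most $1-1/d$. Return the best run.

If $E\ne0$, then $d^{-d/2}\le\|E\|\le\|X\|$, so some run has $\|E\|\le\nu\le2\|E\|$. Its squared residual is at most
\[
\Big(1-\frac1d\Big)\Big(1+\frac1{2d}\Big)^2\|E\|^2\le\|E\|^2 .
\]
If $E=0$, a run with $\nu\le d^{-d}$ has squared residual below $d^{-d}$, which must be $0$. In this case $X$ has at most $2^R$ distinct rows. Running the algorithm on the distinct rows, and copying the result to the repeated ones, gives $O(R^2)$ atoms.
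\end{proof}

\subsection{Proof of Theorem 4}

For large $m$, set
\[
h=\Big\lceil\frac m{2N}\Big\rceil,\quad K=\Big\lfloor\frac{h\log q}4\Big\rfloor,\quad d=2(K+m),\quad\tau=\frac1{2d\sqrt m},\quad\epsilon=\frac1{8m}\Big(\frac{\tau^2}{q^2d}\Big)^N .
\]
These have the orders stated in the theorem. Write $P_Z$ for the projector onto the column space of $Z$.

\begin{lemma}\label{lem:random}
Let $U$ be uniform in $\{0,\dots,q-1\}^{d\times m}$. With probability at least $1-2^{-m}$, for every $Z\in\{0,1\}^{d\times K}$, fewer than $h$ of the $m$ singular values of $(I-P_Z)U$ are at most $\tau$.
\end{lemma}

\begin{proof}
Every $k$-dimensional subspace has a basis matrix with entries in $[-1,1]$ that contains a $k\times k$ identity submatrix. This follows from Cramer's rule on choosing a submatrix of maximal absolute determinant.

Suppose that $h$ singular values are at most $\tau$. Apply this fact to the span of the corresponding right singular vectors. We obtain a set $J$ of $h$ columns of $U$, each within $\tau\sqrt m=1/(2d)$ of the space $L$ spanned by $Z$ and the columns of $U$ outside $J$.

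Now fix $Z$, $J$ and the columns outside $J$. Then $k=\dim L\le d/2$. The same fact gives a set $I$ of $k$ coordinates with $\|x\|_\infty\le k\|x_I\|_\infty$ for all $x\in L$. Suppose two integer points within $1/(2d)$ of $L$ agree on $I$. Their difference is $x+w$ with $x\in L$, $\|w\|\le1/d$ and $\|x_I\|_\infty\le1/d$. Its entries have size at most $(k+1)/d<1$, so the points coincide.

Hence at most $q^{d/2}$ points of $\{0,\dots,q-1\}^d$ are that close to $L$. All $h$ columns in $J$ are among them with probability at most $q^{-dh/2}\le2^{-2dK}$. A union bound over $Z$ and $J$ gives failure probability at most $2^{m-dK}\le2^{-m}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\mathbf S,\mathbf E\sim\chi^{d\times m}$ be independent, and represent residues modulo $q$ in $\{0,\dots,q-1\}$. By Condition~\ref{lwe} and a hybrid argument over the $d$ rows, $(\mathbf SA+\mathbf E)\bmod q$ is indistinguishable from a uniform matrix. We turn an algorithm for the stated problem into a distinguisher.

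Given a challenge matrix $U_1$, sample $U_2,\dots,U_N$ uniformly and independently, and form
\[
\cX=\sum_{l=1}^mU_1e_l\otimes\dots\otimes U_Ne_l=(U_1\otimes\dots\otimes U_N)\,\mathcal I,\qquad\mathcal I=\sum_{l=1}^me_l^{\otimes N}.
\]
Run the algorithm on $\cX$. Accept if, within its time bound, it returns at most $K$ atoms whose sum has loss at most $\epsilon\|\cX\|^2$.

Suppose $U_1=(\mathbf SA+\mathbf E)\bmod q$. Then $U_1=\mathbf SA+\mathbf E-q\mathbf C$ for an integer matrix $\mathbf C$ with entries $O(m^2)$. The columns of $\cX_{(1)}$ lie in the span of the $3m$ columns of $\mathbf S$, $\mathbf E$ and $\mathbf C$. By binary expansion, $\cX$ is a sum of $\Kb=\Theta(m\log m)$ mode-$1$ atoms. We accept with probability at least $2/3$.

Suppose instead that $U_1$ is uniform. With probability at least $1-N2^{-m}$, Lemma~\ref{lem:random} holds for every $U_n$. Take any $\cW\in\Sigma_K$, and let $S$ be the frame spanned by its Boolean factors. For each $n$, the matrix $B_n=(I-P_n)U_n$ satisfies $B_n^\top B_n\succeq\tau^2\Pi_n$ for an orthogonal projector $\Pi_n$ of corank at most $h-1<m/(2N)$. Each unfolding of $\mathcal I$ has orthonormal rows, so $\|(I-\Pi_n)\mathcal I\|^2$ equals that corank. By \eqref{eq:union},
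\[
2F(\cW)\ge\|Q_S\cX\|^2=\|(B_1\otimes\dots\otimes B_N)\mathcal I\|^2\ge\tau^{2N}\|\Pi_1\cdots\Pi_N\mathcal I\|^2\ge\tau^{2N}m/2 .
\]
Since $\|\cX\|^2\le m^2(q^2d)^N$, we have $\epsilon\|\cX\|^2\le\tau^{2N}m/8<F(\cW)$, and we reject. The distinguisher has advantage at least $2/3-N2^{-m}$, which contradicts Condition~\ref{lwe}.
\end{proof}

\end{document}
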